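# Incentivizing Strategic Agents with Known but Unlabeled Rewards

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the principal-agent bandit game of Dogan, Shen and Aswani (2023a), an agent can raise his pay by acting as if he had different rewards. Those authors suggest that the principal might avoid this rent if she knew the agent's $n$ reward values and lacked only their assignment to arms. We determine what this knowledge is worth. Sublinear regret is possible exactly when no assignment calls for an incentive. Over all $n$-arm instances, the largest share of the oracle's net reward that the principal can guarantee lies between $1/(n+5/3)$ and $1/(n-1/2)$. Her minimax regret per period is $1/e-\Theta(1/n)$, compared with $1/e$ when the values are unknown. If the assignment is uniformly random, her share is $(1+o(1))/\ln n$. The impossibility results hold for every horizon and every adaptive policy, even if the agent only pretends to have a rearrangement of his true rewards. The matching policies are explicit, learn the principal's rewards, and make truthful play optimal.

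## 1. Introduction

An organization that pays for behavior usually learns how much to pay by watching responses to earlier offers. A recipient who understands this can refuse acceptable offers in order to obtain better ones. The organization then learns preferences that the recipient has chosen to display.

Dogan, Shen and Aswani (2023a) model the learning problem as a repeated game in which a principal attaches an incentive to each of $n$ arms and an agent with hidden rewards selects one. Their regret analysis concerns an agent who responds truthfully. Their Section 4 shows that a sophisticated agent gains by following a fixed, pretended reward vector. It also proposes a possible remedy, whose analysis is left open: the principal could know the agent's reward values in advance, without knowing which arm carries which value.

The proposal is plausible. When the values are known, an agent who understates his reward on one arm must overstate it on another. The principal can make him play that second arm without compensation, which makes the lie costly. Lower bounds from single-good pricing ignore this instrument and so do not apply directly. We ask two questions:

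1. When does knowledge of the unlabeled rewards allow sublinear regret against a strategic agent?
2. When it does not, how much of the oracle's net reward can the principal secure?

### 1.1. Motivating Applications

Unlabeled knowledge arises when the structure of an agent's costs is known but his personal circumstances are not. In an adherence program, a provider may know the burden of attending a clinic on a free day, a half day and a working day, without knowing the patient's schedule. In a conservation program, an agency may know the opportunity costs of a landowner's plots as a list, without knowing which plot has which cost. In both cases the designer can check the agent's behavior on one option against his behavior on the others.

### 1.2. Main Contributions and Outline

Section 2 defines the game and derives the constraint that mimicry places on every policy.

***Incentives that use the known values.*** Section 3 constructs the policies. The main construction randomizes over $m$ incentive vectors, where $m\le n$ is the number of distinct reward values. It secures a $1/(m+5/3)$ share of the oracle's net reward for every assignment, however many arms there are.

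***Instances on which the rent can be avoided.*** Section 4.1 answers the first question. Regret can be sublinear only if, under every assignment, the oracle would let the agent play one of his favorite arms.

***Matching lower bounds.*** Section 4.2 answers the second question. With mean rewards in $[0,1]$, the guarantees over all $n$-arm instances are as follows.

| Criterion | Achieved as $T\to\infty$ | Limit for every policy and horizon |
|---|---|---|
| Share of oracle reward, worst assignment | $\dfrac1{n+5/3}$ | $\dfrac1{n-1/2}$ |
| Regret per period, worst assignment | $\dfrac1e-\dfrac1{50n}$ | $\max\Big\{3-2\sqrt2,\ \dfrac1e-\dfrac4n\Big\}$ |
| Share of oracle reward, random assignment ($n\ge8$) | $\dfrac1{\ln n+1}$ | $\dfrac1{\ln n-\ln\ln n-1}$ |

The first two policies use only the set of possible values. Knowing how often each value occurs, which is what makes cross-checking possible, therefore does not improve the leading term of either guarantee.

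Section 5 lists what remains open. All proofs are in the appendix.

### 1.3. Related Literature

***Principal-Agent Bandits.*** Scheid et al. (2024) obtain regret $O(\sqrt{nT\log T}+n\log T)$ against a truthful agent. They also note that a lying agent can hold the principal to her worst arm's reward. Dogan et al. (2023b) and Liu and Ratliff (2024) treat agents who are themselves learning. In posted pricing, Amin et al. (2013) show that a fully patient strategic buyer forces linear regret. To our knowledge, the case of known but unlabeled rewards has not been analyzed.

***Robust Pricing and Contracts.*** With unknown reward values, our game contains the sale of one good to a buyer with an unknown value in $[0,1]$. There no positive share can be guaranteed, and the minimax regret is $1/e$ (Bergemann and Schlag 2008). The same constant appears as a lower bound for contracts with uncertain costs (Bernasconi et al. 2024). For one good with $m$ possible values, the worst-case share is $1/m$ (Eren and Maglaras 2010; see also Ball and Queyranne 2009). Our hard instances start from the geometric and equal-revenue families of this literature, and the new step is to defeat cross-checks between arms. On the positive side, the oracle's reward here can take on the order of $nm$ values, so the single-good result does not give our guarantee.

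Guruganesh et al. (2021) study hidden-action contracts in which $k$ equally likely types share the same $n$ action costs. They prove a tight $\Theta(n\log k)$ approximation of expected welfare by linear contracts and identify the gaps between consecutive costs as the key parameter. Our one-period problem is a special case with up to $n!$ types, for which their theorem gives $O(n^2\log n)$. We also use cost gaps, and in this special case obtain the factor $n+5/3$ separately for every type. One of our policies includes the random linear contract of Peng and Tang (2024) and Kambhampati et al. (2024).

***Linked Decisions.*** Jackson and Sonnenschein (2007) show that incentive constraints vanish asymptotically when many decisions are linked and reports must match a known distribution. Frankel (2014) uses rankings and budgets in delegation. The cross-checks considered here rest on the same idea. The difference is that each check occupies a period and may use a wasteful arm.

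### 1.4. Mathematical Notation

Vectors are bold, $y^+=\max\{y,0\}$, and $\mathbf e_1=(1,0,\dots,0)$. Vector inequalities hold entrywise. The entries of $\boldsymbol\theta$ in increasing order are $\theta_{(1)}\le\dots\le\theta_{(n)}$.

## 2. The Repeated Game and Agent's Mimicry

### 2.1. The Repeated Game with Unlabeled Rewards

There are $n\ge2$ arms and $T$ periods. In period $t$ the principal posts incentives $\boldsymbol\pi_t\in[0,\overline C]^n$, where $\overline C>1$ is any finite constant. The agent selects an arm $i_t$ and receives $r_{i_t}+\pi_{t,i_t}$, where $\mathbf r\in[0,1]^n$. The principal observes $i_t$, receives a random reward with mean $\theta_{i_t}\in[0,1]$, and pays $\pi_{t,i_t}$. Her rewards are independent, identically distributed for each arm, and 1-sub-Gaussian.

Only differences of the agent's rewards matter, so we use the *costs* $c_a=\max_b r_b-r_a$. At least one cost is zero.

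**Assumption 1.** The principal knows the multiset of entries of $\mathbf r$, and hence that of $\mathbf c$.

A *type* is a rearrangement of the costs, and $\mathcal P$ is the set of types. Let $\mathcal V$ be the set of distinct costs and $m=|\mathcal V|$. We exclude the trivial case $m=1$. An *instance* consists of the cost multiset and the principal's reward distributions.

The principal commits to a policy, which may be randomized and may depend on the whole history. The agent knows the policy, the instance and his type. He maximizes his expected total reward within one of two classes of strategies:

- An *unrestricted* agent may use any strategy.
- A *pretending* agent fixes some $\check{\mathbf c}\in\mathcal P$ and always selects a maximizer of $\pi_{t,a}-\check c_a$, with a fixed tie-breaking rule. The choice $\check{\mathbf c}=\mathbf c$ is *truthful play*.

The second class is that of Dogan et al. (2023a), limited to lies consistent with Assumption 1. All our results hold for both classes and for every selection among the agent's optimal strategies.

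For type $\mathbf c$, let $x_a(\mathbf c)$ be the expected fraction of periods spent on arm $a$, and let $p(\mathbf c)$ be the expected payment per period. Define

$$
u(\mathbf c)=p(\mathbf c)-\mathbf x(\mathbf c)\cdot\mathbf c,\qquad
N(\mathbf c)=\mathbf x(\mathbf c)\cdot\boldsymbol\theta-p(\mathbf c),\qquad
W(\mathbf c)=\max_a(\theta_a-c_a).
$$

These are the agent's rent, the principal's net reward and the oracle's net reward, all per period. The oracle is that of Dogan et al. (2023a), with its tie-breaking increment sent to zero. The regret is $T\,(W(\mathbf c)-N(\mathbf c))$. We write $\overline N$ and $\overline W$ for averages over a uniformly random type.

**Definition 1.** Consider guarantees that a principal who does not know $\boldsymbol\theta$ can meet on every $n$-arm instance as $T\to\infty$.

- $\kappa_n$ is the supremum of $\kappa$ for which she can ensure $N(\mathbf c)\ge\kappa W(\mathbf c)-o(1)$ for all types.
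- $\rho_n$ is the infimum of $\rho$ for which she can ensure $W(\mathbf c)-N(\mathbf c)\le\rho+o(1)$ for all types.
- $\overline\kappa_n$ is the supremum of $\kappa$ for which she can ensure $\overline N\ge\kappa\overline W-o(1)$.

### 2.2. Mimicry and Audits

**Lemma 1.** *Under any policy, every type satisfies $u(\mathbf c)\ge0$ and*

$$
W(\mathbf c)-N(\mathbf c)=u(\mathbf c)+\sum_a x_a(\mathbf c)\big(W(\mathbf c)-\theta_a+c_a\big)\ge u(\mathbf c). \tag{1}
$$

*If $\mathbf c'$ is obtained from $\mathbf c$ by exchanging the costs of arms $a$ and $b$, then*

$$
u(\mathbf c')\ge u(\mathbf c)+(c_a-c_b)\big(x_a(\mathbf c)-x_b(\mathbf c)\big). \tag{2}
$$

The term $-x_b(\mathbf c)$ in (2) has no counterpart in single-good pricing. By making type $\mathbf c$ play a cheaper arm $b$, the principal lowers the gain from imitating that type. We call this an *audit* of arm $b$.

**Example 1.** Let $\boldsymbol\theta=(1,0)$, let the costs be $\{0,1/2\}$, and let $T$ be even. The principal always pays a small $\varsigma>0$ for arm 1. In an even period she adds a bonus of $1/2$ on arm 1 if arm 2 was selected in the preceding period.

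Type $(1/2,0)$ alternates between the arms. Type $(0,1/2)$ could collect the bonus, but each visit to arm 2 would cost him the whole bonus, so he stays on arm 1. As $\varsigma\to0$, both rents vanish and the principal's share is at least one half for both types.

**Remark 1.** Our lower bounds use the game only through Lemma 1. They remain valid if the principal knows $\boldsymbol\theta$. They also allow her to impose fines, provided that the agent may opt out and keep zero rent.

## 3. Principal's Incentive Framework

We first design offers for a single period and a given estimate $\boldsymbol\vartheta\in[0,1]^n$ of $\boldsymbol\theta$. We then place them in a learning policy.

### 3.1. One-Period Offers

For an offer $\mathbf 0\le\boldsymbol\pi\le\boldsymbol\vartheta$, define

$$
V(\boldsymbol\pi;\mathbf c,\boldsymbol\vartheta)=\max\big\{\vartheta_b-\pi_b:\ b\in\operatorname*{arg\,max}_a(\pi_a-c_a)\big\}\ge0,
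\qquad
W(\mathbf c,\boldsymbol\vartheta)=\max_a(\vartheta_a-c_a).
$$

For a distribution $Q$ over offers, $V(Q;\mathbf c,\boldsymbol\vartheta)$ denotes the expectation. This definition breaks ties in the principal's favor, which Algorithm 1 will enforce.

We describe an offer by the *margins* $\mathbf d\ge\mathbf 0$ that the principal tries to retain, setting $\pi_a=(\vartheta_a-d_a)^+$.

**Lemma 2.** *If arm $b$ maximizes $\vartheta_a-c_a-d_a$ and the maximum is nonnegative, then the offer with margins $\mathbf d$ has $V\ge d_b$.*

The main construction uses two features of the instance. The first is the list of *gaps* between consecutive elements of $\mathcal V$. Sort them by size as $g_2\le\dots\le g_m$, and put $g_1=0$. The second is the *residue* of each arm,

$$
h_a=\vartheta_a-\max\{v\in\mathcal V: v\le\vartheta_a\}.
$$

Any nonnegative surplus $\vartheta_a-c_a$ is the residue $h_a$ plus a sum of gaps. A margin equal to a gap collects that gap. Residues are harder to collect, because they differ across arms and charging for them changes the agent's choice. We therefore charge geometrically decreasing fractions of the residues within the same offers that collect the gaps. For $j=1,\dots,m$, let

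$$
\pi^j_a=\big(\vartheta_a-g_j-2^{-j}h_a\big)^+ . \tag{3}
$$

**Proposition 1.** *Let $Q_1(\boldsymbol\vartheta)$ select $\boldsymbol\pi^j$ with probability proportional to $1/(1-2^{-j})$. Then every type satisfies*

$$
V(Q_1(\boldsymbol\vartheta);\mathbf c,\boldsymbol\vartheta)\ge \frac{W(\mathbf c,\boldsymbol\vartheta)}{m+5/3}.
$$

For additive regret we mix two kinds of offers. Let $R=\exp(-1-\frac1{4m})$. For $s\in[R,1]$, let $\overline s$ be the smallest element of $\{1-v:v\in\mathcal V\}$ that is at least $s$, and set $q(s)=(s+\overline s)/2$. Define $Q_2(\boldsymbol\vartheta)$ as follows.

- With probability $e/(1+e)$, draw $\alpha\in[0,1-1/e]$ with density $1/(1-\alpha)$ and offer $\alpha\boldsymbol\vartheta$.
- With probability $1/(1+e)$, draw $s\in[R,1]$ with density $1/q(s)$ and use the margin $q(s)$ on all arms. This density has total mass at most one, and the remaining mass goes to the zero offer.

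The first kind has regret below $1/e$ when the oracle's arm has reward below 1. The second kind does when that reward is close to 1.

**Proposition 2.** *The distribution $Q_2(\boldsymbol\vartheta)$ is well defined, and every type satisfies*

$$
V(Q_2(\boldsymbol\vartheta);\mathbf c,\boldsymbol\vartheta)\ge W(\mathbf c,\boldsymbol\vartheta)-\frac1e+\frac1{50m}.
$$

For a random assignment, the standard equal-revenue argument suffices.

**Proposition 3.** *Let $\mathbf c$ be uniform on $\mathcal P$. Let $Q_3(\boldsymbol\vartheta)$ use on all arms a margin $q\in[0,1]$ that maximizes $q\,\mathbb P(W(\mathbf c,\boldsymbol\vartheta)\ge q)$. Then*

$$
\mathbb E\,V(Q_3(\boldsymbol\vartheta);\mathbf c,\boldsymbol\vartheta)\ge\frac{\mathbb E\,W(\mathbf c,\boldsymbol\vartheta)}{1+\ln n}.
$$

### 3.2. Principal's Algorithm and Its Guarantees

Assume $T\ge8n\ln(2n)$, and set

$$
\tau=\big\lceil (T/n)^{2/3}(\ln 2n)^{1/3}\big\rceil,\qquad \varepsilon_T=7\big(n\ln(2n)/T\big)^{1/3}.
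$$

**Algorithm 1** (input: an offer rule $Q$).

1. For each arm $a$ in turn, post $\min\{\overline C,2\}$ on $a$ and zero elsewhere for $\tau$ periods. If the agent ever selects another arm, post zero for the rest of the game.
2. Let $\widehat{\boldsymbol\theta}$ be the vector of sample means, clipped to $[0,1]$.
3. In each remaining period, draw $\boldsymbol\pi\sim Q(\widehat{\boldsymbol\theta})$ independently and post $\boldsymbol\pi+(\widehat{\boldsymbol\theta}-\boldsymbol\pi)/T$.

The perturbation in step 3 is a standard tie-breaking device (see Guruganesh et al. 2021).

**Proposition 4.** *Truthful play is optimal under Algorithm 1. Suppose that a number $B$ satisfies*

$$
V(Q(\boldsymbol\vartheta);\mathbf c,\boldsymbol\vartheta)\ge B-\|\boldsymbol\vartheta-\boldsymbol\theta\|_\infty\quad\text{for all }\boldsymbol\vartheta\in[0,1]^n. \tag{4}
$$

*Then $N(\mathbf c)\ge B-\varepsilon_T$. If (4) holds on average over types, then $\overline N\ge B-\varepsilon_T$.*

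**Theorem 1 (Finite-Horizon Guarantees).** *On every instance, Algorithm 1 satisfies:*

1. *with $Q_1$, $\ N(\mathbf c)\ge W(\mathbf c)/(m+5/3)-\varepsilon_T$ for every type;*
2. *with $Q_2$, $\ W(\mathbf c)-N(\mathbf c)\le 1/e-1/(50m)+\varepsilon_T$ for every type;*
3. *with $Q_3$, $\ \overline N\ge\overline W/(1+\ln n)-\varepsilon_T$.*

## 4. Agent's Information Rent

Algorithm 1 never audits. This section bounds what audits, or any other use of the history, can add.

### 4.1. When the Rent Can Be Avoided

Let $n_0$ be the number of zero costs, let $\underline v$ be the smallest positive cost, and put

$$
\Delta=\theta_{(n)}-\theta_{(n_0)}-\underline v.
$$

The condition $\Delta\le0$ holds exactly when every type has a zero-cost arm that attains $W(\mathbf c)$.

**Theorem 2 (Characterization).** *If $\Delta\le0$, then Algorithm 1 with the zero offer has regret at most $T\varepsilon_T$ for every type. If $\Delta>0$, then for every horizon and every policy, some type has regret at least*

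$$
T\cdot\frac{n_0\,\underline v\,\Delta}{n_0(n-n_0)\Delta+n\,\underline v}.
$$

Thus, whenever some assignment requires an incentive, unlabeled knowledge cannot give sublinear regret.

**Example 2.** Example 1 of Dogan et al. (2023a) has agent rewards $(0,4,3)$ and principal rewards $(1,8,2)$. The agent there pretends to have $(0,4,9.5)$, a lie that Assumption 1 exposes. However, $n_0=1$, $\underline v=1$ and $\Delta=6$. Rescaling to $[0,1]$ and back, Theorem 2 shows that every policy has regret at least $0.4\,T$ against some rearrangement of $(0,4,3)$.

### 4.2. Lower Bounds

All the instances below have $\boldsymbol\theta=\mathbf e_1$, so arms $2,\dots,n$ are useful to the principal only as audits.

The first instance has costs $1-\epsilon^{k-1}$ for $k=1,\dots,n$. Every audit, except that of the zero-cost arm, costs at least the whole surplus of the audited type. The single free audit accounts for the $1/2$ in the bound.

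**Theorem 3 (Share of the Oracle's Reward).** *For every $n\ge2$ and $\kappa>1/(n-1/2)$, there is an instance in which $W(\mathbf c)>0$ for all types and, for every horizon and every policy, some type has $N(\mathbf c)<\kappa W(\mathbf c)$.*

The proof uses only $n$ types, all of which rank arms $2,\dots,n$ in the same order. The bound therefore holds even when the rank of a single arm is the only unknown.

Additive regret needs a different construction. To approach $1/e$, the costs must finely cover an interval that starts at zero, and arms with small costs are cheap to audit. We dilute these audits by repeating a cost $v$ about $1/v$ times. Repetition uses up arms, and the cost levels must be spaced accordingly. Placing the $k$th of $K$ levels at $1-\exp(-(k/K)^{2/3})$ uses $O(K)$ arms and loses only $O(1/K)$.

**Theorem 4 (Regret).** *For every $n\ge2$, there is an instance in which, for every horizon and every policy, some type has regret at least*

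$$
T\cdot\max\Big\{3-2\sqrt2,\ \frac1e-\frac4n\Big\}.
$$

The principal's share also tends to zero when the assignment is random.

**Theorem 5 (Random Assignment).** *For every $n\ge8$, there is an instance with $\overline W>0$ in which every policy, at every horizon, satisfies*

$$
\overline N\le\frac{\overline W}{\ln n-\ln\ln n-1}.
$$

Since $m\le n$, Theorems 1 and 3–5 combine as follows.

**Corollary 1.** *For all $n\ge2$,*

$$
n-\frac12\le\frac1{\kappa_n}\le n+\frac53
\qquad\text{and}\qquad
\frac1{50n}\le\frac1e-\rho_n\le\frac4n .
$$

*Moreover, $\overline\kappa_n=(1+o(1))/\ln n$ as $n\to\infty$.*

## 5. Conclusion and Future Directions

Knowing an agent's reward values without their labels does not remove the cost of his strategic behavior. It raises the principal's guaranteed share from zero to about $1/n$, and it lowers her minimax regret per period by order $1/n$. Policies that never cross-check the agent attain both rates.

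Three gaps remain. We locate $1/\kappa_n$ only within an interval of length $13/6$, and we do not know whether $n-1/2$ is its exact value. The constant in $1/e-\rho_n=\Theta(1/n)$ is undetermined. Finally, we have not optimized the learning cost $T\varepsilon_T$, which is of order $T^{2/3}$. The offers (3) are discontinuous in the estimate, so updating them during play could give the agent a new opportunity to manipulate.

## References

Amin K, Rostamizadeh A, Syed U (2013) Learning prices for repeated auctions with strategic buyers. *Advances in Neural Information Processing Systems* 26.

Ball MO, Queyranne M (2009) Toward robust revenue management: Competitive analysis of online booking. *Operations Research* 57(4):950–963.

Bergemann D, Schlag KH (2008) Pricing without priors. *Journal of the European Economic Association* 6(2–3):560–569.

Bernasconi M, Castiglioni M, Marchesi A (2024) Regret-minimizing contracts: Agency under uncertainty. arXiv:2402.13156.

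Dogan I, Shen ZJM, Aswani A (2023a) Learning to incentivize perfect-knowledge agents with unobserved rewards. arXiv:2304.07407.

Dogan I, Shen ZJM, Aswani A (2023b) When the agent learns too: Learning to incentivize with unobserved rewards. arXiv:2308.06717.

Eren SS, Maglaras C (2010) Monopoly pricing with limited demand information. *Journal of Revenue and Pricing Management* 9:23–48.

Frankel A (2014) Aligned delegation. *American Economic Review* 104(1):66–83.

Guruganesh G, Schneider J, Wang J (2021) Contracts under moral hazard and adverse selection. *ACM Conference on Economics and Computation*. arXiv:2010.06742.

Jackson MO, Sonnenschein HF (2007) Overcoming incentive constraints by linking decisions. *Econometrica* 75(1):241–257.

Kambhampati A, Toikka J, Vohra R (2024) Randomization and the robustness of linear contracts. Working paper.

Liu J, Ratliff LJ (2024) Principal-agent bandit games with self-interested and exploratory learning agents. arXiv:2412.16318.

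Peng B, Tang ZG (2024) Optimal robust contract design. arXiv:2406.11528.

Scheid A, Tiapkin D, Boursier E, Capitaine A, El Mhamdi EM, Moulines E, Jordan MI, Durmus A (2024) Incentivized learning in principal-agent bandit games. *International Conference on Machine Learning*. arXiv:2403.03811.

## Appendix A. Proofs of All Results

### A.1. Results in Section 2

**Proof of Lemma 1.** Truthful play earns rent $\max_a(\pi_{t,a}-c_a)\ge0$ in every period, because some cost is zero. An optimal strategy therefore has $u(\mathbf c)\ge0$. Identity (1) follows from the definitions and $\sum_a x_a(\mathbf c)=1$, and each summand in it is nonnegative.

All types have the same available strategies, and the law of play depends on the type only through the strategy used. By copying type $\mathbf c$, type $\mathbf c'$ obtains

$$
p(\mathbf c)-\mathbf x(\mathbf c)\cdot\mathbf c'=u(\mathbf c)+\mathbf x(\mathbf c)\cdot(\mathbf c-\mathbf c').
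$$

This is the right side of (2). ∎

### A.2. Results in Section 3

In the next four proofs we fix $\boldsymbol\vartheta$ and omit the arguments $(\mathbf c,\boldsymbol\vartheta)$ of $V$ and $W$. We let $a^*$ be an arm that attains $W$.

**Proof of Lemma 2.** Let $y\ge0$ be the maximum. Then $\vartheta_b-d_b=c_b+y\ge0$, so $\pi_b=\vartheta_b-d_b$ and $\pi_b-c_b=y$. Every arm has

$$
\pi_a-c_a=\max\{\vartheta_a-d_a-c_a,\,-c_a\}\le y.
$$

Hence $b$ is a best response, and it leaves the principal $d_b$. ∎

**Proof of Proposition 1.** For $\delta\in[0,1]$, define the nonincreasing function

$$
f(\delta)=\max_a(\vartheta_a-c_a-\delta h_a).
$$

*Step 1: the gaps cover $f(1)$.* We have $\vartheta_a-h_a\in\mathcal V$ for every arm, and some arm has zero cost. So $f(1)$ is a nonnegative difference of two elements of $\mathcal V$. It is the sum of the gaps between them, each of which is at most $f(1)$. Let $k\ge1$ be the largest index with $g_k\le f(1)$. Then

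$$
\sum_{j=1}^k g_j\ge f(1). \tag{5}
$$

*Step 2: the residue charges telescope.* Fix $j\le k$ and let arm $b$ attain $f(2^{-j})$. Since $f(2^{-j})\ge f(1)\ge g_j$, Lemma 2 gives $V(\boldsymbol\pi^j)\ge g_j+2^{-j}h_b$. Evaluating arm $b$ at $\delta=2^{-(j-1)}$ gives $f(2^{-(j-1)})\ge f(2^{-j})-2^{-j}h_b$. Therefore

$$
V(\boldsymbol\pi^j)\ge g_j+f(2^{-j})-f(2^{-(j-1)}).
$$

Summing over $j\le k$ and using (5), we obtain $\sum_{j\le k}V(\boldsymbol\pi^j)\ge f(2^{-k})$.

*Step 3: the weights cover the remainder.* Since $W\ge0$, the cost $c_{a^*}$ is an element of $\mathcal V$ that is at most $\vartheta_{a^*}$. Hence $h_{a^*}\le W$, and $f(2^{-k})\ge(1-2^{-k})W$. The weights $A_j=1/(1-2^{-j})$ decrease in $j$, and every $V(\boldsymbol\pi^j)$ is nonnegative. Thus

$$
\sum_{j=1}^m A_jV(\boldsymbol\pi^j)\ge A_k\,f(2^{-k})\ge W.
$$

Finally, $2^j-1\ge3\cdot2^{j-2}$ for $j\ge2$, so

$$
\sum_{j=1}^m A_j=m+\sum_{j=1}^m\frac1{2^j-1}\le m+1+\frac23 .
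$$

Dividing by this sum proves the claim. ∎

**Proof of Proposition 2.** *Step 1: the total mass.* Let $D=\ln(1/R)=1+\frac1{4m}$. The points $1-v$, for $v\in\mathcal V$, divide $(R,1]$ into at most $m$ intervals $(s',s'']$, on each of which $\overline s=s''$. With $\ell=\ln(s''/s')$,

$$
\int_{s'}^{s''}\frac{ds}{q(s)}=2\ln\frac{2s''}{s'+s''}=\ell-2\ln\cosh(\ell/2).
$$

The right side is concave in $\ell$ and vanishes at zero, and the values of $\ell$ sum to $D$. By Jensen's inequality and $\ln\cosh y\ge y^2/2-y^4/12$,

$$
\int_R^1\frac{ds}{q(s)}\le D-2m\ln\cosh\frac D{2m}\le D-\frac1{4m}\Big(D^2-\frac{D^4}{24m^2}\Big)\le1.
$$

The last step uses $D^2\ge1+\frac1{2m}$ and $D^4\le3$.

*Step 2: the linear offers.* Put $\eta=1-\vartheta_{a^*}$ and $\phi(\alpha)=\max_a(\alpha\vartheta_a-c_a)$. The function $\phi$ is nonnegative, continuous and piecewise linear, with $\phi(0)=0$. Lemma 2 gives $V(\alpha\boldsymbol\vartheta)\ge(1-\alpha)\phi'(\alpha)$ outside a finite set. The linear offers therefore have expected value at least

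$$
\phi(1-1/e)\ge(1-1/e)\vartheta_{a^*}-c_{a^*}=W-\frac{1-\eta}e.
$$

*Step 3: the common margins.* Note that $W+\eta=1-c_{a^*}$. If $R\le s\le W-\eta$, then $\overline s\le W+\eta$, so $q(s)\le W$. By Lemma 2, the corresponding offer has value at least $q(s)$. Integrating against the density $1/q(s)$ gives expected value at least $(W-\eta-R)^+$.

*Step 4: the mixture.* The terms in $\eta$ cancel:

$$
V(Q_2)\ge\frac e{1+e}\Big(W-\frac{1-\eta}e\Big)+\frac{W-\eta-R}{1+e}
=W-\frac1e+\frac{1-e^{-1/(4m)}}{e(1+e)}.
$$

Since $1-e^{-y}\ge y/(1+y)$, the last term is at least $1/[e(1+e)(4m+1)]$. For $m\ge2$ this exceeds $1/(50m)$. ∎

**Proof of Proposition 3.** Let $w=\max_a\vartheta_a$. The claim is trivial if $w=0$, so suppose $w>0$. Let $S=\max_q q\,\mathbb P(W\ge q)$. By Lemma 2, $\mathbb E\,V(Q_3)\ge S$.

We always have $W\le w$. Equality holds when a fixed best arm has zero cost, which has probability at least $1/n$. Hence $w/n\le S\le w$, and

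$$
\mathbb E\,W\le\int_0^w\min\{1,S/q\}\,dq=S\Big(1+\ln\frac wS\Big)\le S(1+\ln n).\qquad∎
$$

**Proof of Proposition 4.** In step 1 of the algorithm, selecting the designated arm earns strictly positive rent, and truthful play earns nonnegative rent afterward. Selecting another arm earns nonpositive rent in that period and in all later ones. In step 3, the offers do not depend on the agent's actions during that step.

Consequently, a strategy is optimal among all strategies exactly when, almost surely, it complies in step 1 and best-responds in each period of step 3. Truthful play does so and belongs to both strategy classes. Hence every optimal strategy in either class does so. In particular, the law of $\widehat{\boldsymbol\theta}$ does not depend on the type.

Consider a period of step 3 with draw $\boldsymbol\pi$. Let $i$ be a best response to $\boldsymbol\pi$ that attains $V=V(\boldsymbol\pi;\mathbf c,\widehat{\boldsymbol\theta})$, and let $j$ be the agent's choice. Then $\pi_j-c_j\le\pi_i-c_i$, while

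$$
\pi_j-c_j+\frac{\widehat\theta_j-\pi_j}T\ge\pi_i-c_i+\frac{\widehat\theta_i-\pi_i}T.
$$

It follows that $\widehat\theta_j-\pi_j\ge V$. Put $\xi=\|\widehat{\boldsymbol\theta}-\boldsymbol\theta\|_\infty$. The principal's mean net reward in this period is at least $(1-1/T)V-\xi$. In step 1 it is at least $-2$ per period. Since $0\le V\le1$, hypothesis (4) gives

$$
N(\mathbf c)\ge B-2\,\mathbb E\xi-\frac{3n\tau+1}T.
$$

Let $\zeta=(n\ln(2n)/T)^{1/3}\le1/2$. The sub-Gaussian maximal inequality gives $\mathbb E\xi\le\sqrt{2\ln(2n)/\tau}\le\sqrt2\,\zeta$. Also $n\tau/T\le\zeta+\zeta^3<1$ and $1/T\le\zeta^3$. The total loss is at most $(2\sqrt2+3)\zeta+4\zeta^3\le7\zeta=\varepsilon_T$.

Because the law of $\widehat{\boldsymbol\theta}$ is the same for all types, the same computation proves the averaged statement. ∎

**Proof of Theorem 1.** We have $W(\mathbf c,\boldsymbol\vartheta)\ge W(\mathbf c)-\|\boldsymbol\vartheta-\boldsymbol\theta\|_\infty$. Propositions 1 and 2 therefore give (4) with $B=W(\mathbf c)/(m+5/3)$ and $B=W(\mathbf c)-1/e+1/(50m)$, respectively. Proposition 3 gives its averaged form with $B=\overline W/(1+\ln n)$. Apply Proposition 4. ∎

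### A.3. Results in Section 4

In each lower bound we fix an arbitrary horizon and policy, and write $\rho=\max_{\mathbf c}(W(\mathbf c)-N(\mathbf c))$. By (1), every type has $0\le u(\mathbf c)\le\rho$.

**Proof of Theorem 2.** Suppose $\Delta\le0$. Every type has a zero-cost arm with $\theta_a\ge\theta_{(n_0)}$. Every positive-cost arm has surplus at most $\theta_{(n)}-\underline v\le\theta_{(n_0)}$. So a zero-cost arm attains $W(\mathbf c)$, and

$$
V(\mathbf 0;\mathbf c,\boldsymbol\vartheta)=\max_{a:\,c_a=0}\vartheta_a\ge W(\mathbf c)-\|\boldsymbol\vartheta-\boldsymbol\theta\|_\infty .
$$

Proposition 4 gives the first claim.

Suppose $\Delta>0$. Choose a type $\mathbf c$ that places the zero costs on $n_0$ arms with the lowest $\theta_a$, and the cost $\underline v$ on an arm with the highest. Then $W(\mathbf c)=\theta_{(n)}-\underline v$. Let $y$ be the total frequency of this type's zero-cost arms. By (1), $\rho\ge y\Delta$.

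Some positive-cost arm $a$ has $x_a(\mathbf c)\ge(1-y)/(n-n_0)$, and some zero-cost arm $b$ has $x_b(\mathbf c)\le y/n_0$. Exchange their costs to obtain $\mathbf c'$. By (2) and $u(\mathbf c')\ge0$,

$$
\rho\ge c_a\big(x_a(\mathbf c)-x_b(\mathbf c)\big)^+\ge\underline v\,\frac{n_0-ny}{n_0(n-n_0)}\ge\underline v\,\frac{n_0-n\rho/\Delta}{n_0(n-n_0)}.
$$

Solving for $\rho$ gives the second claim. ∎

**Proof of Theorem 3.** Let $\boldsymbol\theta=\mathbf e_1$ and $0<\epsilon\le1/2$. The costs are $1-w_k$, where $w_k=\epsilon^{k-1}$ for $k=1,\dots,n$. A type whose first arm costs $1-w_k$ has $W=w_k>0$. Suppose that $N\ge\kappa W$ for every type.

Start from a type $\mathbf c^n$ whose first arm costs $1-w_n$. Given $\mathbf c^k$ with $k\ge2$, let $b_k$ be its arm of cost $1-w_{k-1}$. Obtain $\mathbf c^{k-1}$ by exchanging the costs of arms $1$ and $b_k$. Write

$$
X_k=x_1(\mathbf c^k),\qquad Z_k=x_{b_k}(\mathbf c^k),\qquad U_k=u(\mathbf c^k),\qquad Y_k=\kappa+U_k/w_k .
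$$

For $k\ge2$, the assumed guarantee implies

$$
\kappa w_k\le N(\mathbf c^k)\le w_kX_k-(1-w_{k-1})Z_k-U_k . \tag{6}
$$

For $k\ge3$ we have $1-w_{k-1}\ge1/2\ge w_k$, so (6) gives $X_k-Z_k\ge Y_k$. Then (2) gives $U_{k-1}\ge(1-\epsilon)w_{k-1}Y_k$, that is,

$$
Y_{k-1}\ge\kappa+(1-\epsilon)Y_k .
$$

Since $Y_n\ge\kappa$, it follows that $Y_2\ge(n-1)(1-\epsilon)^{n-2}\kappa$.

For $k=2$, inequality (6) gives $X_2\ge Y_2$. Since $Z_2\le1-X_2$, inequality (2) gives

$$
U_1\ge(1-\epsilon)(2X_2-1)\ge2(n-1)(1-\epsilon)^{n-1}\kappa-1.
$$

Finally, $\kappa\le N(\mathbf c^1)\le1-U_1$, so

$$
\kappa\le\frac2{1+2(n-1)(1-\epsilon)^{n-1}} .
$$

The right side tends to $1/(n-1/2)$ as $\epsilon\to0$. A sufficiently small $\epsilon$, depending only on $n$ and $\kappa$, gives a contradiction. ∎

**Proof of Theorem 4.** We give one instance for each term of the maximum. Both have $\boldsymbol\theta=\mathbf e_1$.

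*The first instance.* Take the costs $0,v,1,\dots,1$ with $v=\sqrt2-1$. Consider a type with $c_1=v$ and $c_2=0$, and let $X$ be its frequency on arm 1. By (1), $\rho\ge(1-v)(1-X)$. Exchanging arms 1 and 2 in (2) gives $\rho\ge v(2X-1)$. Eliminating $X$ yields

$$
\rho\ge\frac{v(1-v)}{1+v}=3-2\sqrt2.
$$

This exceeds $1/e-4/n$ when $n\le20$, so we may now assume $n>20$.

*The second instance.* Let $K=\lfloor n/5\rfloor$, so that $K\ge4n/25$. Define

$$
s_0=1/K,\qquad s_k=(k/K)^{2/3}\quad(1\le k\le K).
$$

These numbers increase strictly to $s_K=1$. Put $w_k=e^{-s_k}$ and $M_k=\lceil1/s_k\rceil$. The multiset has one zero and $M_k$ copies of $1-w_k$ for $k=0,\dots,K$. We have $M_0=K$, $M_K=1$ and $\sum_{k=1}^K(K/k)^{2/3}\le3K$. The number of entries is thus at most

$$
1+K+3K+(K-1)=5K\le n.
$$

Set any remaining costs to 1. The multiplicities satisfy

$$
M_k(1-w_k)\ge\frac{1-e^{-s_k}}{s_k}\ge e^{-s_k}=w_k . \tag{7}
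$$

*A chain of types that avoids the audits.* Start from a type $\mathbf c^K$ whose first arm costs $1-w_K$. Given $\mathbf c^k$ with $k\ge1$, consider its $M_{k-1}$ arms of cost $1-w_{k-1}$, and let $b_k$ be one that it uses least. Obtain $\mathbf c^{k-1}$ by exchanging the costs of arms $1$ and $b_k$. Define $X_k,Z_k,U_k$ as in the previous proof, and now put $Y_k=(\rho-U_k)/w_k\ge0$.

By (1), the choice of $b_k$, and (7),

$$
\rho\ge U_k+w_k(1-X_k)+M_{k-1}(1-w_{k-1})Z_k\ge U_k+w_k(1-X_k+Z_k).
$$

Hence $X_k-Z_k\ge1-Y_k$, and (2) gives $U_{k-1}\ge U_k+(w_{k-1}-w_k)(1-Y_k)$. Subtracting both sides from $\rho$ and dividing by $w_{k-1}$, we obtain

$$
Y_{k-1}\le Y_k-\big(1-e^{-\delta_k}\big),\qquad\text{where }\delta_k=s_k-s_{k-1}.
$$

Since $Y_0\ge0$ and $Y_K\le e\rho$, summation yields

$$
e\rho\ge\sum_{k=1}^K\big(1-e^{-\delta_k}\big)\ge1-\frac1K-\frac12\sum_{k=1}^K\delta_k^2 .
$$

Each $\delta_k$ is at most $\int_{(k-1)/K}^{k/K}\frac23t^{-1/3}\,dt$. By the Cauchy–Schwarz inequality,

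$$
\sum_{k=1}^K\delta_k^2\le\frac1K\int_0^1\frac49t^{-2/3}\,dt=\frac4{3K}.
$$

Therefore

$$
\rho\ge\frac1e-\frac5{3eK}\ge\frac1e-\frac{125}{12e\,n}\ge\frac1e-\frac4n.\qquad∎
$$

**Proof of Theorem 5.** Let $\boldsymbol\theta=\mathbf e_1$, $M=\lceil\ln n\rceil$ and $K=\lfloor n/M\rfloor$. The multiset has $M$ copies of $1-1/k$ for each $k=1,\dots,K$, and any remaining costs equal 1.

Say that a type has *level* $k$ if its first arm costs $1-1/k$. Each level has probability $M/n$ and oracle reward $1/k$. All other types have $N\le W=0$. Thus

$$
\overline W=\frac Mn\sum_{k=1}^K\frac1k\ge\frac Mn\ln\frac nM . \tag{8}
$$

Let $X_k$, $U_k$ and $N_k$ be the averages of $x_1$, $u$ and $N$ over types of level $k$. For $k\ge2$, let $Z_k$ be the average total frequency that these types place on their $M$ arms of cost $1-1/(k-1)$.

Take a uniform type of level $k$, and exchange the cost of arm 1 with that of a uniformly chosen one of those $M$ arms. By symmetry in arms $2,\dots,n$, the result is a uniform type of level $k-1$. Averaging (2) gives

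$$
U_{k-1}-U_k\ge\frac{X_k-Z_k/M}{k(k-1)}.
$$

Summation by parts and $U_K\ge0$ then give

$$
\sum_{k=1}^KU_k=KU_K+\sum_{k=2}^K(k-1)(U_{k-1}-U_k)\ge\sum_{k=2}^K\frac{X_k-Z_k/M}k .
$$

We also have $N_1\le1-U_1$, and $N_k\le X_k/k-\big(1-\frac1{k-1}\big)Z_k-U_k$ for $k\ge2$. Adding these bounds cancels every $X_k$:

$$
\sum_{k=1}^KN_k\le1+\sum_{k=2}^KZ_k\Big(\frac1{kM}-1+\frac1{k-1}\Big)\le1+\frac1{2M}.
$$

The last step holds because $Z_2\le1$ and the coefficient of $Z_k$ is negative for $k\ge3$. Hence $\overline N\le\frac Mn\big(1+\frac1{2M}\big)$.

For $n\ge8$ we have $\ln n\le M\le\frac32\ln n$, so

$$
\frac{\ln(n/M)}{1+1/(2M)}\ge\ln\frac nM-\frac12\ge\ln n-\ln\ln n-1>0 .
$$

Together with (8), this proves the theorem. ∎
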